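\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Logarithmic Age Under a Maximal Leakage Constraint for Finite-Buffer Servers with Bernoulli Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server receives status updates as a Bernoulli process of known rate $\lambda\in(0,1)$ and forwards them to a monitor while an adversary records the transmission times. The server may delay or discard updates but may not create packets. Sathyavageeswaran, Sarwate, Mandayam and Yates found the renewal dump schedule with the least Age of Information (AoI) at a given maximal leakage (MaxL) rate $\Lambda$. Its AoI grows like $1/(2\Lambda)$ as $\Lambda\to0$. We optimize over all causal randomized policies. For fixed $\lambda$ and any fixed finite buffer size $B$, we determine the least AoI up to an additive error that vanishes as $\Lambda\to0$. The leading term is $\log(1/\Lambda)/(2B\log\frac{1}{1-\lambda})$. Thus, even with the one-update buffer of a dumping server, the age is logarithmic rather than linear in $1/\Lambda$. Server efficiency is therefore unbounded, which answers the question of whether it can exceed $2$. We also show that the best renewal dump schedule is strictly beaten at every $\Lambda\in(0,1)$, and we find the exact limit of the least AoI as $\Lambda\to0$ for an unlimited buffer.
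\end{abstract}

\begin{IEEEkeywords}
Age of information, maximal leakage, timing privacy, finite buffers, Bernoulli process, causal policies.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{sensor} that reports to a remote monitor reveals something about its surroundings each time it transmits, even if the report is encrypted. A server placed between the two can blur this signal by holding or dropping updates, at the price of leaving the monitor with older information. The Age of Information (AoI)~\cite{kaul} measures this price, and maximal leakage (MaxL)~\cite{issa} measures how much the transmission times still help an adversary to guess a function of the arrival times.

Sathyavageeswaran et al.~\cite{source} formulated this trade-off for Bernoulli arrivals of rate $\lambda$. Their main theorem concerns servers that try to dump their freshest update at the epochs of a renewal process independent of the arrivals. The best such server at leakage rate $\Lambda$ dithers between two adjacent periods. It is called Dithering Deterministic Accumulate-and-Dump (D-DAD), and its AoI is at least
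\[
 \frac1\lambda+\frac12+\frac1{2\Lambda}.
\]
Each extra slot of age thus adds at most two slots to the time $1/\Lambda$ needed to leak one bit. They call this ratio the server efficiency, and they leave open whether any policy has efficiency above $2$.

When the dump period is long, almost every attempt finds an update waiting. MaxL nevertheless charges a full bit per attempt, because every pattern of empty attempts remains possible. A server that reacts to its buffer can avoid almost all of this charge. It cannot avoid revealing that it had something to send. We show that this last effect determines the trade-off at high privacy. For Bernoulli arrivals with known $\lambda\in(0,1)$, and without dummy packets, our contributions are as follows:
\begin{itemize}
\item For each fixed $\lambda$ and finite buffer size $B$, we find the least AoI $\Delta_B^*(\Lambda)$ over all causal policies, up to an additive $o(1)$ as $\Lambda\to0$ (Theorem~\ref{thm:main}). In particular,
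\begin{equation}\label{eq:headline}
 \Delta_B^*(\Lambda)=\frac{\log(1/\Lambda)-\log\log(1/\Lambda)}{2B\log\frac1{1-\lambda}}+O(1).
\end{equation}
\item For $B=1$, the buffer that D-DAD uses, we give bounds that differ by $2/\lambda-1$ slots throughout the range $0<\Lambda\le(1-\lambda)\log\frac1{1-\lambda}$.
\item We show that a server with $B=1$ has strictly smaller AoI than D-DAD at every $\Lambda\in(0,1)$ (Theorem~\ref{thm:strict}).
\item For an unlimited buffer we show that the least AoI stays bounded as $\Lambda\to0$, and we compute its limit (Theorem~\ref{thm:infinite}).
\end{itemize}

The policy behind \eqref{eq:headline} has two parts. The first is a timer that waits until the buffer is very unlikely to be empty, and then releases an update with probability $\lambda$ per slot. A buffer of size $B$ supports $B$ such timers in a staggered arrangement. The second part is a meter that silences the server on the rare occasions when it has revealed too much. The converse comes from a bound on how often any server can deliver new information.

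Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:meter} and~\ref{sec:timer} analyze the meter and the timers. Section~\ref{sec:optimal} states and proves the main theorem. Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusion} lists open problems. The longer proofs are in the Appendix.

\subsection{Related Work}\label{sec:related}

The closest work is~\cite{source} and its conference version~\cite{isit}, from which we take the model. To our knowledge, D-DAD gives the best trade-off previously established for it, and no converse was known for general policies. Our results are consistent with the optimality of D-DAD in its own class. Ozel et al.~\cite{ozel} study age together with mutual information (MI) leakage about energy arrivals, for a transmitter with no battery or an infinite one.

Issa et al.~\cite{issa} developed MaxL and analyzed accumulate-and-dump service. For the Shannon cipher system with an expected distortion constraint, they showed that block codes bring MaxL down to the MI limit, while memoryless schemes in general do not. Lemma~\ref{lem:meter} is a causal counterpart for our system. Its device of stopping when a budget is spent is that of privacy filters~\cite{rogers}, in particular those that track the realized privacy loss~\cite{taylor}. Wu et al.~\cite{wu} showed that mixtures of two deterministic schemes are MaxL-optimal for a class of one-shot delay and padding problems. Slowing a schedule after an empty slot, as in Section~\ref{sec:backoff}, is the idea of predictive mitigation~\cite{askarov}.

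Lower bounds on the MI between arrivals and departures go back to Gallager~\cite{gallager}, whose bound decays exponentially in the allowed delay. Memoryless service is extremal in related timing problems~\cite{anantharam,coleman}. In those models every packet is delivered, whereas our server may drop packets and is limited by its buffer. The test function in our converse follows the pattern of the dual form of the rate-distortion function~\cite{berger}. Lemma~\ref{lem:decouple} is a standard decoupling argument from adaptive data analysis~\cite{xu,esposito}.

\section{System Model}\label{sec:model}

\noindent\textbf{Notation.} We write $\log$ for the base-2 logarithm and $v^+=\max\{v,0\}$. Throughout, $\lambda\in(0,1)$, $q=1-\lambda$ and $\kappa=\ln(1/q)$. The variable $G$ is geometric, with probability mass function (PMF) $p(g)=\lambda q^{g-1}$ for $g\ge1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\lambda$ and $B$ unless stated otherwise.

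The arrival indicators $X_1,X_2,\ldots$ are independent and identically distributed (i.i.d.) Bernoulli$(\lambda)$ variables. An update arriving in slot $t$ has time stamp $t-1$. We set $Y_t=1$ if the server transmits in slot $t$, and $Y_t=0$ otherwise. The adversary sees only the $Y_t$.

\subsection{Server Policies}

Let $B\in\{1,2,\ldots\}\cup\{\infty\}$. The buffer starts empty. In each slot, a \emph{$B$-policy} acts as follows:
\begin{enumerate}
\item The arriving update, if any, joins the buffer.
\item The server discards any updates it chooses, leaving at most $B$.
\item The server transmits at most one stored update, which leaves the buffer.
\end{enumerate}
The decisions may depend on the whole past and on private randomness independent of the arrivals. We call the buffer empty or full in a slot according to its state after step 2. No packet is fabricated or sent twice. For $B\ge2$, the server may send a stored update that is older than one already delivered. The coupled and decoupled Last-Come-First-Served policies of~\cite{source} are all $1$-policies.

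\subsection{Information Leakage}

\begin{definition}[Issa et al.~\cite{issa}]
The MaxL over $n$ slots is
\[
 \cL_n=\log\sum_{y^n}\max_{x^n\in\{0,1\}^n}P(y^n|x^n).
\]
\end{definition}
The leakage rate and the MI rate of a policy $\pi$ are
\[
 \Lambda(\pi)=\limsup_{n\to\infty}\frac{\cL_n}{n},\qquad
 I(\pi)=\limsup_{n\to\infty}\frac{I(X^n;Y^n)}{n}.
\]
The privacy constraint is always on $\Lambda(\pi)$. The MI rate is only a tool.

\subsection{Age of Information}

Let $U_t$ be the last arrival slot up to $t$. Let $V_t$ be the arrival slot of the freshest update transmitted up to $t$. Each is $0$ if there is no such slot. The age at the monitor in slot $t+1$ is $t-V_t+2$, so the AoI is
\[
 \Delta(\pi)=2+\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[t-V_t].
\]
Since $\E[t-U_t]\to q/\lambda$, the zero-delay server has AoI $2+q/\lambda=1+1/\lambda$, as in~\cite{source}. We use upper limits so that the converse covers nonstationary policies. For our metered policies, the limits defining $\Lambda(\pi)$ and $\Delta(\pi)$ exist.

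\subsection{Trade-offs}

Our object of study is
\[
 \Delta_B^*(\Lambda)=\inf\{\Delta(\pi):\pi\text{ is a $B$-policy with }\Lambda(\pi)\le\Lambda\}.
\]
The server efficiency~\cite{source} of a pair $(\Lambda,\Delta)$ is $\eta=(1/\Lambda-1)/(\Delta-1-1/\lambda)$.

For the benchmark, we recall \cite[Theorems 4 and 5]{source}. A dumping server whose inter-attempt times are i.i.d.\ copies of a bounded variable $D$ has leakage rate and AoI given by
\begin{equation}\label{eq:rad}
 \E[2^{-\Lambda D}]=\frac12,\qquad \Delta=\frac1\lambda+\frac12+\frac{\E[D^2]}{2\E[D]}.
\end{equation}
D-DAD minimizes this AoI for a given $\Lambda$ \cite[Theorem 7]{source}. For $0<\mu\le1$, define
\[
 \beta(\mu)=\max_{k\in\{1,2,\ldots\}}\Big\{k-\mu\frac{k(k+1)}2\Big\}.
\]
The maximum is attained at $k=\floor{1/\mu}$. Jensen's inequality in \eqref{eq:rad} gives $\E[D]\ge1/\Lambda$. Together with $(D-k)(D-k-1)\ge0$ for all integers $k$, this yields
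\begin{equation}\label{eq:ddad}
 \Delta_{\text{D-DAD}}(\Lambda)\ge1+\frac1\lambda+\beta(\Lambda)\ge\frac1\lambda+\frac12+\frac1{2\Lambda}.
\end{equation}
In particular, D-DAD has $\eta\le2$.

\section{Metered Policies}\label{sec:meter}

\subsection{Metered Leakage}

MaxL can far exceed MI because of arrival patterns that almost never occur. Such patterns contribute little to the average age, so the server can afford to fall silent when it meets one.

\begin{lemma}[Metering]\label{lem:meter}
Let $B\le\infty$. If a $B$-policy $\pi$ has $I(\pi)<\Lambda$, then $\Delta_B^*(\Lambda)\le\Delta(\pi)$.
\end{lemma}

The metered server restarts $\pi$ in successive frames and adds up the realized information densities of the frames. If the total exceeds the budget for a block of frames, it sends nothing until that block ends. The proof is in Appendix~\ref{app:meter}.

\subsection{Improving on D-DAD at Every Leakage Rate}

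For $0<\mu\le1$, the \emph{regular schedule of rate $\mu$} consists of the slots $\ceil{j/\mu}$, $j\ge1$. Its gaps $d$ lie in $\{k,k+1\}$, where $k=\floor{1/\mu}$, and both values satisfy $\sum_{j=0}^{d-1}(k-j)=k(k+1)/2$. The time since the last scheduled slot therefore averages $\beta(\mu)$. If the server sends its freshest update (if any) in every scheduled slot, then $V_t=U_t$ in those slots, and the AoI is
\begin{equation}\label{eq:regular}
 1+\frac1\lambda+\beta(\mu).
\end{equation}

\begin{theorem}[Strict Improvement]\label{thm:strict}
For all $\lambda\in(0,1)$ and $\Lambda\in(0,1)$, we have $\Delta_1^*(\Lambda)<\Delta_{\text{\rm D-DAD}}(\Lambda)$.
\end{theorem}

\begin{proof}
Keep only the freshest update and use the regular schedule of rate $\mu\ge\Lambda$. In each scheduled slot, independently with probability $\epsilon$, discard the update instead of sending it. The buffer is empty after each scheduled slot. Hence these slots are independent uses of a Z-channel, whose input indicates an arrival in the preceding gap. That channel has capacity
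\[
 1-\gamma=\log\big(1+(1-\epsilon)\epsilon^{\epsilon/(1-\epsilon)}\big),
\]
where $\gamma\sim\frac\epsilon2\log\frac1\epsilon$ as $\epsilon\to0$. Take $\mu=\Lambda(1+\gamma)$, which is below $1$ for small $\epsilon$. The MI rate is then at most $\Lambda(1-\gamma^2)<\Lambda$.

The discarding changes $V_t$ only if the latest nonempty dump was discarded, which has probability at most $\epsilon$. Each earlier dump delivers an update independently with probability at least $\lambda(1-\epsilon)$, and gaps are at most $1/\Lambda+1$. So the AoI exceeds \eqref{eq:regular} by at most
\[
 \epsilon\Big(\frac1\Lambda+1\Big)\Big(1+\frac1{\lambda(1-\epsilon)}\Big).
\]
Every line in the definition of $\beta$ has slope at most $-1$, so $\beta(\mu)\le\beta(\Lambda)-\Lambda\gamma$. Since $\gamma/\epsilon\to\infty$, the AoI is below $1+1/\lambda+\beta(\Lambda)$ for small $\epsilon$. Now apply Lemma~\ref{lem:meter} and \eqref{eq:ddad}.
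\end{proof}

\section{Buffer-Aware Timer Policies}\label{sec:timer}

The policies in this section always send the freshest stored update. They discard only on overflow, and then they discard the oldest update. Let $T_1<T_2<\cdots$ be the transmission slots, put $T_j=0$ for $j\le0$, and let $a_i=T_i-U_{T_i}$. The latest arrival has been sent by the end of each transmission slot, so
\begin{equation}\label{eq:cycleage}
 t-V_t=(t-T_{i-1})+a_{i-1},\qquad T_{i-1}\le t<T_i.
\end{equation}

\subsection{Renewal Age and a Back-Off Policy}\label{sec:backoff}

\begin{lemma}[Renewal Age]\label{lem:renewal}
Let $B=1$, and let $G_i$ be the time from $T_{i-1}$ to the next arrival. Suppose that $D_i=T_i-T_{i-1}\ge G_i$ is a fixed function of $G_i$ and of fresh i.i.d.\ randomness, and that $D=D_1$ has finite variance. Then
\[
 \Delta\le\frac1\lambda+\frac12+\frac{\E[D^2]}{2\E[D]}.
\]
\end{lemma}

\begin{proof}
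The pairs $(D_i,a_i)$, $i\ge1$, are i.i.d. Given $G_i$ and $D_i$, the arrivals after the first one of the cycle are still Bernoulli$(\lambda)$. Hence $P(a_i\ge j)\le q^j$ and $\E[a_i]\le q/\lambda$. By \eqref{eq:cycleage}, cycle $i$ contributes $D_i(D_i-1)/2+a_{i-1}D_i$ to $\sum_t(t-V_t)$, and $a_{i-1}$ is independent of $D_i$. Wald's identity and the elementary renewal theorem give $\Delta\le2+q/\lambda+\E[D(D-1)]/(2\E[D])$.
\end{proof}

A simple example, which needs no meter, is the following \emph{back-off policy}. It attempts a dump $d_0$ slots after a successful attempt (or after time $0$), and $d_1$ slots after an empty one. Let $\Lambda_0$ solve
\begin{equation}\label{eq:backoff}
 2^{-\Lambda_0d_0}+2^{-\Lambda_0d_1}=1.
\end{equation}
The gaps between transmissions have the form $d_0+jd_1$, and $\sum_{j\ge0}2^{-\Lambda_0(d_0+jd_1)}=1$. By induction, at most $2^{\Lambda_0t}$ sequences of such gaps have sum $t$. So there are at most $(n+1)2^{\Lambda_0n}$ outputs of length $n$, and the leakage rate is at most $\Lambda_0$. Section~\ref{sec:numerical} gives an instance with efficiency above $7$.

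\subsection{Staggered Timer (ST) Leakage}

The ST policy for a finite buffer $B$ has a real parameter $z\ge1$ and an integer parameter $\delta\ge1$. Its $i$th timer expires at time
\begin{equation}\label{eq:sigma}
 \sigma_i=\max\{T_{i-B}+z,\ T_{i-1}+\delta\}.
\end{equation}
In each slot $t$ with $T_{i-1}<t\le T_i$, if the buffer is not empty, the server transmits with probability
\[
 1-q^{\ell_t},\qquad \ell_t=\min\{1,(t+1-\sigma_i)^+\}.
\]
This probability is $0$ for $t<\floor{\sigma_i}$ and $\lambda$ for $t\ge\sigma_i$.

Let $H_i$ be the first slot after $T_{i-1}$ in which the buffer is not empty, and let $J_i=(H_i-\sigma_i)^+$. Since $\ell_t$ is the length of $[t,t+1)\cap[\sigma_i,\infty)$, an equivalent description is
\begin{equation}\label{eq:clock}
 T_i=\floor{\sigma_i+J_i+\xi_i},
\end{equation}
where the $\xi_i$ are i.i.d.\ exponential variables of rate $\kappa$, independent of the arrivals.

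Two functions of $z$ govern this policy. With $m=\floor z$ and $\phi=z-m$, they are
\begin{align}
 \tau(z)&=\E\floor{z+\xi_1}=\sum_{g\ge1}\min\{1,q^{g-z}\}=m+\frac{q^{1-\phi}}\lambda,\label{eq:tau}\\
 c(z)&=\E[(G-z)^+]\log\frac1q=q^m\Big(\frac1\lambda-\phi\Big)\log\frac1q.\label{eq:c}
\end{align}
Both are continuous. Moreover $\tau(z)=z+O(1)$ and $c(z)=\Theta(q^z)$, and between integers
\begin{equation}\label{eq:derivatives}
 0<\tau'(z)\le\kappa/\lambda,\qquad (\ln c)'(z)\le-\lambda.
\end{equation}

\begin{lemma}[ST Information]\label{lem:stinfo}
Under the ST policy,
\[
 I(X^n;Y^n)\le\E\Big[\sum_{i\ge1:\,T_{i-1}<n}J_i\Big]\log\frac1q.
\]
\end{lemma}

\begin{proof}
The number $\ell_t$ is a function of $y^{t-1}$. Define a PMF $Q$ on outputs by $Q(y_t=0|y^{t-1})=q^{\ell_t}$. The buffer state in slot $t$ is a function of $(x^t,y^{t-1})$. The policy agrees with $Q$ when the buffer is not empty, and it outputs $0$ otherwise. Hence, whenever $P(y^n|x^n)>0$,
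\[
 \frac{P(y^n|x^n)}{Q(y^n)}=\prod_{t\le n:\ \text{buffer empty}}q^{-\ell_t}.
\]
The sum of $\ell_t$ over $T_{i-1}<t<H_i$ is $J_i$. The claim now follows from $I(X^n;Y^n)\le\E\log[P(Y^n|X^n)/Q(Y^n)]$.
\end{proof}

\subsection{Staggered Timer (ST) Age}

\begin{proposition}[One Timer]\label{prop:one}
Let $B=\delta=1$, $z\ge1$ and $D=\floor{\max\{z,G\}+\xi_1}$, with $G$ independent of $\xi_1$. The ST policy has $I(\pi)<c(z)/\tau(z)$ and satisfies the bound of Lemma~\ref{lem:renewal} with this $D$. Moreover,
\[
 \frac{\E[D^2]}{\E[D]}\le\tau(z)+\frac2\lambda
 \qquad\text{and}\qquad
 \frac{\E[D^2]}{\E[D]}=\tau(z)+O(1/z).
\]
\end{proposition}

\begin{proof}
Here $\sigma_i=T_{i-1}+z$ and $J_i=(G_i-z)^+$. By \eqref{eq:clock}, the gaps are i.i.d.\ copies of $D$, and Lemma~\ref{lem:renewal} applies. Write $D=m+r$, and let $G',G''$ be independent copies of $G$. Given $G\le m$, the variable $r$ is a mixture of $0$ and $G'$, with mean $q^{1-\phi}/\lambda$. Given $G>m$, it has the law of $G'+G''-1$. Therefore
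\[
 \E[D]=\tau(z)+q^m\,\frac{1+q-q^{1-\phi}}\lambda>\tau(z).
\]
Lemma~\ref{lem:stinfo}, Wald's identity and the elementary renewal theorem give $I(\pi)\le c(z)/\E[D]<c(z)/\tau(z)$. Since $\operatorname{Var}(D)=O(1)$, the asymptotic claim also follows.

The ratio of the second moment to the first is $(1+q)/\lambda$ for $G'$. For $G'+G''-1$ it is $(1+q)/\lambda+2q/(\lambda(1+q))$. Both are at most $(2+q)/\lambda$, so
\[
 \frac{\E[D^2]}{\E[D]}=m+\frac{m\E[r]+\E[r^2]}{m+\E[r]}
 \le m+\frac{\E[r^2]}{\E[r]}\le m+\frac{2+q}\lambda\le\tau(z)+\frac2\lambda.\qedhere
\]
\end{proof}

For $B\ge2$, the first term in \eqref{eq:sigma} runs $B$ interleaved timers. On their own they would drift and bunch together. The second term keeps them almost evenly spaced.

\begin{proposition}[$B$ Timers]\label{prop:many}
Fix $B<\infty$. Let $b=\tau(z)/B$ and $\delta=\floor{b-z^{1/3}}$. As $z\to\infty$, the ST policy satisfies
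\[
 I(\pi)\le\frac{c(z)}b\big(1+O(z^{-2/3})\big),\qquad
 \Delta(\pi)\le\frac1\lambda+\frac12+\frac b2+O(z^{-1/3}\ln z).
\]
\end{proposition}

The proof is in Appendix~\ref{app:many}.

\section{Optimal Trade-off Over Causal Policies}\label{sec:optimal}

By \eqref{eq:tau}--\eqref{eq:derivatives}, the ratio $c(z)/\tau(z)$ decreases continuously and strictly from $q\log(1/q)$ to $0$ on $[1,\infty)$. We may therefore use $z$ to parameterize the leakage rate.

\begin{theorem}[Optimal Age with a Finite Buffer]\label{thm:main}
Fix $\lambda\in(0,1)$ and $B<\infty$. For $0<\Lambda\le Bq\log(1/q)$, let $z\ge1$ be the solution of
\begin{equation}\label{eq:z}
 \Lambda=\frac{B\,c(z)}{\tau(z)}.
\end{equation}
\begin{enumerate}
\item[(a)] As $\Lambda\to0$, so that $z\to\infty$,
\[
 \Delta_B^*(\Lambda)=\frac1\lambda+\frac12+\frac{\tau(z)}{2B}+O(z^{-1/3}\ln z).
\]
For $B=1$ the error term is $O(1/z)$.
\item[(b)] For $B=1$ and every $\Lambda$ in the stated range,
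\[
 \frac32+\frac{\tau(z)}2\le\Delta_1^*(\Lambda)\le\frac2\lambda+\frac12+\frac{\tau(z)}2.
\]
\end{enumerate}
\end{theorem}

Part (a) has the form of the right side of \eqref{eq:ddad}, with $\tau(z)/B$ in place of $1/\Lambda$. Equation \eqref{eq:z} gives $z\log(1/q)+\log z=\log(1/\Lambda)+O(1)$, which has the following consequence.

\begin{corollary}[Unbounded Efficiency]
For fixed $\lambda\in(0,1)$ and $B<\infty$, the expansion \eqref{eq:headline} holds as $\Lambda\to0$. The efficiency of the pair $(\Lambda,\Delta_B^*(\Lambda))$ is asymptotic to $2B\log(1/q)/(\Lambda\log(1/\Lambda))$, which tends to infinity.
\end{corollary}

The upper bounds in Theorem~\ref{thm:main} will follow from the last two sections. We first develop the converse.

\subsection{The Rate of Fresh Transmissions}

In the next lemma, $\E[\Phi(X^n,y^n)]$ denotes the mean over the Bernoulli arrivals with $y^n$ held fixed. It is not conditioned on $Y^n=y^n$.

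\begin{lemma}[Decoupling]\label{lem:decouple}
For every policy and every function $\Phi\ge0$,
\begin{equation}\label{eq:change}
 \E[\Phi(X^n,Y^n)]\le2^{\cL_n}\max_{y^n}\E[\Phi(X^n,y^n)].
\end{equation}
Suppose that changing one coordinate of $x^n$ changes $f(x^n,y^n)$ by at most $\gamma$, and let $\bar f(y^n)=\E[f(X^n,y^n)]$. Then
\begin{equation}\label{eq:decouple}
 \E[f(X^n,Y^n)]\ge\E[\bar f(Y^n)]-\gamma\sqrt{n\cL_n}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:change}, bound $P(y^n|x^n)$ by its maximum over $x^n$. The bounded differences inequality~\cite{mcdiarmid} states that $\E[e^{u(\bar f(y^n)-f(X^n,y^n))}]\le e^{u^2n\gamma^2/8}$ for $u>0$. By \eqref{eq:change} and Jensen's inequality,
\[
 u\E[\bar f(Y^n)-f(X^n,Y^n)]\le\cL_n\ln2+u^2n\gamma^2/8.
\]
Optimizing over $u$ and using $(\ln2)/2\le1$ gives \eqref{eq:decouple}.
\end{proof}

For an output $y^n$, let $t_1<\cdots<t_N$ be the positions of its ones. Put $t_0=0$, and $t_j=n+1$ for $j>N$. Call an index $i\in\{1,\ldots,N\}$ \emph{fresh} if there is an arrival in $(t_{i-1},t_i]$. Let $F_n(x^n,y^n)$ be the number of fresh indices, and write $\E[F_n]$ for $\E[F_n(X^n,Y^n)]$.

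\begin{lemma}[Fresh Transmission Rate]\label{lem:fresh}
Let $B<\infty$ and $z\ge1$. Every $B$-policy with $\Lambda(\pi)\le Bc(z)/\tau(z)$ satisfies
\[
 \limsup_{n\to\infty}\frac{\E[F_n]}n\le\frac B{\tau(z)}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(z)$, $c=c(z)$, $s=\lambda q^{z-1}$ and $w(g)=e^{\kappa(g-z)^+}$. Then
\[
 p(g)w(g)=\max\{p(g),s\}=s+p(g)-\min\{p(g),s\},
\]
and $\sum_{g\ge1}\min\{p(g),s\}=s\tau$ by \eqref{eq:tau}. So for every integer $W\ge1$,
\begin{equation}\label{eq:test}
 \E[w(G)\ind\{G\le W\}]\le sW+1-s\tau\le e^{s(W-\tau)}.
\end{equation}

Fix $y^n$ and put $W_i=t_{i+B}-t_i$. For an infinite arrival sequence $x$, let $g_i(x)$ be the time from $t_i$ to the next arrival. Define
\[
 \psi_i=\begin{cases}
 w(g_i)\ind\{g_i\le W_i\}e^{-s(W_i-\tau)}&\text{if $i$ is fresh},\\
 1&\text{otherwise},
 \end{cases}
 \qquad \Psi(x,y^n)=\prod_{i=1}^N\psi_i.
\]
Whether $i$ is fresh is determined by $X^{t_i}$. If it is fresh, then $X^{t_i}$ also determines $\psi_1,\ldots,\psi_{i-1}$, because an arrival in $(t_{i-1},t_i]$ ends all the earlier waiting times. The variable $g_i(X)$ is a copy of $G$ independent of $X^{t_i}$. Thus \eqref{eq:test} gives $\E[\psi_1\cdots\psi_i]\le\E[\psi_1\cdots\psi_{i-1}]$, and so $\E[\Psi(X,y^n)]\le1$.

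Let $\hat x$ be $x$ with coordinate $n+1$ set to $1$. Then $\Phi(x^n,y^n)=\Psi(\hat x,y^n)$ depends on $x$ only through $x^n$, and
\begin{equation}\label{eq:phi}
 \E[\Phi(X^n,y^n)]=\E[\Psi(X,y^n)\mid X_{n+1}=1]\le1/\lambda.
\end{equation}

Now evaluate $\Phi$ on the actual output $Y^n$. At most $B-1$ updates remain after a transmission, so $B$ further transmissions require a new arrival. Hence $g_i(\hat X)\le W_i$ when $i+B\le N$. The same holds when $i+B>N$, because $\hat X_{n+1}=1$. Also $\sum_{i\le N}W_i\le Bn$. Therefore, almost surely,
\[
 \ln\Phi(X^n,Y^n)\ge\kappa\sum_{i\text{ fresh}}(g_i(\hat X)-z)^++s\tau F_n-sBn.
\]
At most one fresh $i$ has no arrival in $(t_i,n]$. So replacing $\hat X$ by $X$ increases the sum by at most the number of consecutive zeros of $X$ starting in slot $n+1$, which has mean $q/\lambda$. By causality, the event that a fresh transmission occurs in slot $t$ is independent of the arrivals after $t$. Summing over $t$ gives
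\[
 \kappa\E\Big[\sum_{i\text{ fresh}}(g_i(X)-z)^+\Big]=\E[F_n]\,c\ln2.
\]
Jensen's inequality, \eqref{eq:change} and \eqref{eq:phi} now yield
\[
 (c\ln2+s\tau)\E[F_n]\le\cL_n\ln2+sBn+\ln\frac1\lambda+\frac{\kappa q}\lambda.
\]
Divide by $n$ and use $\Lambda(\pi)\ln2+sB\le(B/\tau)(c\ln2+s\tau)$.
\end{proof}

\subsection{From Transmission Rate to Age}

A server could try to lower the age by transmitting just after arrivals. The next lemma shows that it gains little in this way at low leakage. Let $\theta_t$ be the last transmission slot up to $t$, or $0$ if there is none.

\begin{lemma}[Age Decomposition]\label{lem:age}
Let $B\le\infty$. For every $B$-policy with $\Lambda(\pi)\le\Lambda$ and every integer $K\ge1$,
\[
 \Delta(\pi)\ge1+\frac1\lambda+\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E[\min\{t-\theta_t,K\}]-\frac{q^K}\lambda-2K^2\sqrt\Lambda.
\]
\end{lemma}

\begin{proof}
Put $v_t=\max\{\theta_t,t-K\}$. Since $V_t\le U_{\theta_t}\le U_{v_t}$,
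\[
 t-V_t\ge\min\{t-\theta_t,K\}+\min\{v_t-U_{v_t},K\}.
\]
Let $f$ be the sum of the last term over $1\le t\le n$. For fixed $y^n$, the $t$th term lies in $[0,K]$ and depends only on the arrivals in $(t-2K,t]$. So \eqref{eq:decouple} applies with $\gamma=2K^2$. For fixed $y^n$ and $t\ge2K$, the $t$th term has mean $\sum_{j=1}^Kq^j\ge(q-q^K)/\lambda$. The claim follows from $2+q/\lambda=1+1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound in (a).} Let $\Lambda(\pi)\le\Lambda$, $b=\tau(z)/B$ and $K=\ceil b$. We claim that, for every integer $d\ge1$,
\begin{equation}\label{eq:gap}
 \sum_{j=0}^{d-1}\Big(b-\frac12-j\Big)^+\le(1-q^d)\,\frac{b^2+\kappa^{-2}}2.
\end{equation}
Let $h\le d$ be the number of positive terms. The case $h=0$ is trivial. Otherwise put $\rho=1-q^h$. The left side equals
\[
 bh-\frac{h^2}2\le\frac{\rho b^2}2+\frac{h^2}{2\rho}-\frac{h^2}2
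 =\frac\rho2\Big(b^2+\frac{h^2}{4\sinh^2(\kappa h/2)}\Big).
\]
Now \eqref{eq:gap} follows from $\sinh v\ge v$ for $v\ge0$ and from $\rho\le1-q^d$.

In the notation of Lemma~\ref{lem:decouple}, $\bar F_n(y^n)=\sum_{i=1}^N(1-q^{t_i-t_{i-1}})$. We also have $\min\{j,K\}\ge b-\frac12-(b-\frac12-j)^+$. Applying \eqref{eq:gap} to the $N+1$ intervals $[t_{i-1},t_i)$ gives
\[
 \sum_{t=1}^n\min\{t-\theta_t,K\}\ge n\Big(b-\frac12\Big)-\big(1+\bar F_n(Y^n)\big)\frac{b^2+\kappa^{-2}}2.
\]
Changing one arrival indicator changes $F_n$ by at most $1$. By \eqref{eq:decouple} and Lemma~\ref{lem:fresh}, $\limsup_n\E[\bar F_n(Y^n)]/n\le1/b+\sqrt\Lambda$. Lemma~\ref{lem:age} then gives
\[
 \Delta(\pi)\ge\frac1\lambda+\frac12+\frac b2-\frac1{2b\kappa^2}-\frac{q^K}\lambda
 -\Big(2K^2+\frac{b^2+\kappa^{-2}}2\Big)\sqrt\Lambda.
\]
Since $b=\Theta(z)$ and $\Lambda=O(q^z)$, the subtracted terms are $O(1/z)$.

\emph{Lower bound in (b).} If $V_t>0$, the first transmission at or after slot $V_t$ is fresh and occurs by slot $t$. So $t-V_t$ is at least the time since the last fresh transmission (or since $0$). The fresh transmissions split $\{0,\ldots,n\}$ into $F_n+1$ intervals. By the Cauchy--Schwarz and Jensen inequalities,
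\[
 \sum_{t=1}^n\E[t-V_t]\ge\frac{(n+1)^2}{2(\E[F_n]+1)}-\frac{n+1}2.
\]
Lemma~\ref{lem:fresh} gives $\Delta(\pi)\ge3/2+\tau(z)/2$.

\emph{Upper bounds.} For $B=1$, both upper bounds follow from Proposition~\ref{prop:one} and Lemma~\ref{lem:meter}. For $B\ge2$, use the policy of Proposition~\ref{prop:many} with parameter $\tilde z=z+z^{-1/2}$. By \eqref{eq:derivatives}, its MI rate is at most
\[
 \Lambda\,e^{-\lambda z^{-1/2}}\big(1+O(z^{-2/3})\big),
\]
which is below $\Lambda$ for large $z$. Also $\tau(\tilde z)=\tau(z)+O(z^{-1/2})$. Lemma~\ref{lem:meter} completes the proof.
\end{proof}

\subsection{Unlimited Buffer}

The leading term of \eqref{eq:headline} is proportional to $1/B$. With no buffer limit it disappears, since a backlog of old updates can fill the scheduled slots for which no new update is available.

\begin{theorem}[Optimal Age with an Unlimited Buffer]\label{thm:infinite}
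For $\lambda\in(0,1)$ and $k=\floor{1/\lambda}$,
\[
 \lim_{\Lambda\downarrow0}\Delta_\infty^*(\Lambda)=1+\frac1\lambda+k-\lambda\frac{k(k+1)}2.
\]
\end{theorem}

\begin{proof}
The right side is $1+1/\lambda+\beta(\lambda)$. Use the regular schedule of rate $\mu<\lambda$, never discard, and send the freshest stored update in each scheduled slot. The AoI is \eqref{eq:regular}. The buffer can be empty in slot $t$ only if at most $\mu t$ updates have arrived, and the probability of this tends to $0$. So the entropy of $Y_t$ tends to $0$, and $I(\pi)=0$. Lemma~\ref{lem:meter} and the limit $\mu\uparrow\lambda$ give the upper bound for every $\Lambda>0$.

Conversely, the number $N$ of transmissions in $n$ slots has mean at most $\lambda n$. For $K\ge k$,
\[
 \sum_{t=1}^n\min\{t-\theta_t,K\}\ge nk-\sum_{t=1}^n(k-t+\theta_t)^+\ge nk-(N+1)\frac{k(k+1)}2.
\]
Apply Lemma~\ref{lem:age}, let $\Lambda\to0$, and then let $K\to\infty$.
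\end{proof}

\section{Numerical Results}\label{sec:numerical}

We evaluate the formulas for $\lambda=1/2$ and $B=1$. Following~\cite{source}, we report the leakage time $1/\Lambda$. The zero-delay AoI is $3$.

\subsection{Performance of the Back-Off Policy}

Take $d_0=10$ and $d_1=100$. Equation \eqref{eq:backoff} gives a leakage time above $38.4$ slots. The gap between transmissions has $\E[D]\approx10.098$ and $\E[D^2]\approx111.72$, so Lemma~\ref{lem:renewal} gives $\Delta<8.04$. This deterministic policy has efficiency above $7.4$. By \eqref{eq:ddad}, D-DAD needs an AoI of at least $21.7$ for the same leakage time.

\subsection{Comparison Between the Optimum and D-DAD}

For integer $z$ we have $\tau(z)=z+1$ and $1/\Lambda=(z+1)2^{z-1}$. The gap in Proposition~\ref{prop:one} has mean $z+1+2^{1-z}$ and variance $2+6\cdot2^{-z}-4^{1-z}$. Table~\ref{tab} lists the resulting upper bound, rounded up, with the lower bound of Theorem~\ref{thm:main}(b) and the main term of Theorem~\ref{thm:main}(a). With an unlimited buffer, the least AoI increases only to $3.5$ as $\Lambda\to0$.

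\begin{table}[ht]
\centering
\caption{AoI in slots for $\lambda=1/2$ and $B=1$}\label{tab}
\begin{tabular}{rrrrrr}
\hline
$z$ & $1/\Lambda$ & D-DAD & Lower bound on $\Delta_1^*$ & Main term & Upper bound on $\Delta_1^*$\\
\hline
3 & 16 & 10.5 & 3.5 & 4.5 & 4.95\\
5 & 96 & 50.5 & 4.5 & 5.5 & 5.72\\
7 & 512 & 258.5 & 5.5 & 6.5 & 6.64\\
11 & 12288 & 6146.5 & 7.5 & 8.5 & 8.59\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

For Bernoulli arrivals and any fixed finite buffer, we found the least AoI over all causal policies, up to an error that vanishes with the leakage rate. It is logarithmic in the leakage time, whereas the AoI of the best independent renewal schedule is linear in it. Metered staggered timers attain the optimum to this accuracy.

The exact value of $\Delta_B^*(\Lambda)$ at a general fixed $\Lambda$ remains open. Our guarantees concern long-run averages. The meter uses long blocks and causes rare long silences, so the trade-off under a short horizon or a constraint on the tail of the age may differ. Finally, our policies are tuned to $\lambda$, while D-DAD is not. Their leakage bounds hold for every arrival law, because $\cL_n$ depends only on the policy, but their age bounds use the Bernoulli law. Sources with unknown rate or with memory are natural next cases.

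\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:meter}}\label{app:meter}

We may assume that $\Delta=\Delta(\pi)$ is finite. Fix $\epsilon>0$ and $\Lambda'$ with $I(\pi)<\Lambda'<\Lambda$.

\emph{Frames.} Under $\pi$, we have $\E[N-V_N]\le\Delta$ for infinitely many integers $N$. Choose such an $N\ge2\Delta$, large enough that $I(X^N;Y^N)<N\Lambda'$ and $\sum_{t\le N}\E[t-V_t]\le N\Delta$. The \emph{framed policy} empties the buffer every $N$ slots and starts an independent copy of $\pi$.

Let $\nu_j$ be the number of slots of frame $j$ that precede its first transmission, with $\nu_j=N$ if there is none. Since $\nu_1^2/2\le\sum_{t\le N}(t-V_t)$, we have $\E[\nu_j]\le\sqrt{2N\Delta}$. By Markov's inequality, a frame has no transmission with probability at most $\Delta/N\le1/2$.

Let $\alpha_j=jN-V_{jN}$ under the framed policy. Then $\alpha_0=0$ and $\E[\alpha_j]\le\Delta+\E[\alpha_{j-1}]/2$, so $\E[\alpha_j]\le2\Delta$. The sum of $t-V_t$ over frame $j$ equals the corresponding sum for its own copy of $\pi$, plus $\alpha_{j-1}\nu_j$. These two factors are independent. So the framed policy has AoI at most
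\[
 2+\frac1N\sum_{t=1}^N\E[t-V_t]+2\Delta\sqrt{2\Delta/N}.
\]
We fix $N$ so large that this is at most $\Delta+\epsilon$.

\emph{The meter.} Let $P(y|x)$ and $P(y)$ be the channel and the output law of one frame. The \emph{charge} of a frame with input $x$ and output $y$ is $\log[P(y|x)/P(y)]$. Under the framed policy the charges are i.i.d., take finitely many values, and have mean $I(X^N;Y^N)\in[0,N\Lambda')$. Let $C\ge0$ be their largest value.

Group the frames into blocks of $M$. The \emph{metered policy} follows the framed policy, with one exception. If, at the end of a frame, the total charge of the current block exceeds $MN\Lambda'$, the meter trips and the server is silent for the rest of the block.

\emph{Leakage.} Consider an input-output pair of one block that has positive probability. It determines the number $j\in\{1,\ldots,M\}$ of frames that were run, and the total charge of these frames is at most $MN\Lambda'+C$. Let $Q_j$ be the law of $j$ independent frames distributed as $P(y)$, followed by zeros. Then
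\[
 P(y^{MN}|x^{MN})\le2^{MN\Lambda'+C}\sum_{j=1}^MQ_j(y^{MN}).
\]
So one block leaks at most $MN\Lambda'+C+\log M$ bits. The blocks form a product channel, over which MaxL is additive. Hence $\cL_n/n$ converges, and its limit is at most $\Lambda'+(C+\log M)/(MN)$. This is below $\Lambda$ for large $M$.

\emph{Age.} Run the framed and metered policies on the same arrivals and the same randomness. Call a block \emph{bad} if the meter trips in it, or if the framed policy sends nothing in it. Blocks are bad independently, with a common probability $p_M$. Hoeffding's inequality and a union bound over the $M$ partial sums give $p_M\le Me^{-\gamma M}+2^{-M}$, where $\gamma>0$ does not depend on $M$.

The two policies have the same $V_t$ unless the block containing $t$ or the preceding block is bad. In all cases, the metered policy has $t-V_t\le MN(2+Z)$, where $Z$ is the number of consecutive bad blocks immediately before the current one. So metering raises $\E[t-V_t]$ by at most
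\[
 MN\Big(4p_M+\frac{p_M}{1-p_M}\Big),
\]
which is below $\epsilon$ for large $M$. Because the blocks are i.i.d., $\E[t-V_t]$ is nondecreasing along each residue class modulo $MN$, so the average age converges. Its limit is at most $\Delta+2\epsilon$, and $\epsilon$ was arbitrary.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:many}}\label{app:many}

Put $\omega=z^{1/3}$ and take $z$ large, so that $\delta=\Theta(z)$. Consecutive transmissions are at least $\delta$ slots apart, and $T_1\ge\floor z$. Let $\cF_i$ be the $\sigma$-field generated by $\xi_1,\ldots,\xi_i$, by $T_1,\ldots,T_i$, and by the arrivals up to $T_i$. Given the clocks, $T_i$ is a stopping time for the arrivals. Hence, given $\cF_i$, the later arrivals are i.i.d.\ Bernoulli$(\lambda)$ and independent of the later clocks.

\emph{Step 1: The MI rate.} For $0\le k<i$, let $\Gamma_{i,k}$ be the time from $T_{i-B-k}$ to the $(k+1)$th subsequent arrival. It is distributed as a sum of $k+1$ independent copies of $G$.

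Suppose that $J_i>0$. Then the buffer is empty in slot $t=H_i-1>T_{i-1}$. There are two cases.
\begin{itemize}
\item The buffer was full in some slot before $t$. The last such slot must be a transmission slot $T_j$, and nothing is discarded in $(T_j,t]$. If $k$ updates arrive in that interval, counting updates gives $B-1+k-(i-1-j)=0$. So $j=i-B-k$, and \eqref{eq:sigma} gives $\sigma_i-T_j\ge z+k\delta$.
\item The buffer was never full before $t$. Then exactly $k=i-1$ updates have arrived, and $T_{i-B-k}=0$. We have $\sigma_i\ge z$ if $k=0$, and $\sigma_i\ge T_1+k\delta\ge z-1+k\delta$ if $k\ge1$.
\end{itemize}
In both cases $H_i\le T_{i-B-k}+\Gamma_{i,k}$. With $R_i=\sum_{k=1}^{i-1}(\Gamma_{i,k}-z+2-k\delta)^+$, it follows that
\[
 J_i\le(\Gamma_{i,0}-z)^++R_i,\qquad \ceil{J_i}\le(\Gamma_{i,0}-z+1)^++R_i.
\]
Take $u=\kappa-1/z\ge\kappa/2$. Then $\E[e^{uG}]=\lambda e^u/(1-e^{-1/z})\le2z/q$. Using $v^+\le e^{uv}/u$, we get
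\[
 \E[R_i]\le\frac1u\sum_{k\ge1}\Big(\frac{2z}q\Big)^{k+1}e^{-u(z-2+k\delta)}
 =O\big(z^2q^ze^{-\kappa\delta/2}\big)=O(q^z/z).
\]
Therefore, uniformly in $i$,
\begin{equation}\label{eq:J}
 \E[J_i]\log\frac1q\le c(z)\big(1+O(1/z)\big),\qquad
 P(J_i>0)\le\E\ceil{J_i}=O(q^z).
\end{equation}
Only indices $i\le n/\delta+1$ can occur in Lemma~\ref{lem:stinfo}. So $I(\pi)\le c(z)(1+O(1/z))/\delta$. Since $b/\delta=1+O(z^{-2/3})$, this is the first claim.

\emph{Step 2: The mean gap.} Define $S_j=0$ for $j\le0$, and
\[
 S_i=\max\{S_{i-B}+\floor{z+\xi_i},\ S_{i-1}+\delta+\xi_i\},\qquad i\ge1.
\]
By \eqref{eq:sigma}, \eqref{eq:clock} and induction, $T_i\le S_i+\sum_{j=1}^i\ceil{J_j}$.

The variable $\zeta_i=\floor{z+\xi_i}-Bb$ has mean zero and satisfies $|\zeta_i|\le\xi_i+1+1/\lambda$. So there is a constant $C$, depending only on $\lambda$, such that $\E[e^{u\zeta_i}]\le1+Cu^2$ for $0<u\le\kappa/2$. In the same range, $\E[e^{u\xi_i}]\le2$. Put $A_i=\E[e^{u(S_i-ib)}]$. Bounding the maximum of two exponentials by their sum, and using $\delta\le b-\omega$, we obtain
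\[
 A_i\le(1+Cu^2)A_{i-B}+2e^{-u\omega}A_{i-1}.
\]
Now take $u=(\ln z)/\omega$, so that $e^{-u\omega}=1/z\le u^2$. The initial values $A_{1-B},\ldots,A_0$ are at most $e^{uBb}$. By induction, $A_i\le e^{uBb}(1+(C+2)u^2)^i$ for $i\ge0$. Jensen's inequality gives $\E[S_i]\le(i+B)b+(C+2)ui$. With \eqref{eq:J}, this shows that
\begin{equation}\label{eq:meangap}
 \limsup_{i\to\infty}\frac{\E[T_i]}i\le b+O\Big(\frac{\ln z}\omega\Big).
\end{equation}

\emph{Step 3: Fluctuations of the gaps.} Let $r_i=T_i-T_{i-1}-\delta\ge0$. For $i\ge B$ we have $T_{i-1}-T_{i-B}\ge(B-1)\delta$, and so
\[
 r_i\le(z-B\delta)^++J_i+\xi_i.
\]
The first term is $O(\omega)$. The variable $J_i$ is at most the time from $\floor{\sigma_i}$ to the next arrival, which is geometric given $\cF_{i-1}$. Hence, for $i\ge B$,
\begin{equation}\label{eq:r}
 \E[r_i\mid\cF_{i-1}]=O(\omega),\qquad \E[r_i^2]=O(\omega^2).
\end{equation}
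For $i<B$ the same bounds hold with $z$ in place of $\omega$. These finitely many cycles do not affect the AoI.

\emph{Step 4: The age at transmissions.} Put $T_i^\circ=\floor{\sigma_i+\xi_i}$. If $J_i=0$, then $T_i=T_i^\circ$. If $J_i>0$, then an update arrives in slot $H_i$ and $T_i=H_i+\floor{\xi_i}$. Thus
\[
 a_i\le T_i^\circ-U_{T_i^\circ}+\xi_i\ind\{J_i>0\}.
\]
Given $\cF_{i-1}$ and $\xi_i$, the number $d=T_i^\circ-T_{i-1}\ge\delta$ is fixed, and $T_i^\circ-U_{T_i^\circ}$ has mean $\sum_{j=1}^dq^j+q^da_{i-1}$. Also $\xi_i$ is independent of $J_i$. By \eqref{eq:J},
\[
 \E[a_i]\le q/\lambda+q^\delta\E[a_{i-1}]+O(q^z).
\]
Since $a_0=0$, it follows that
\begin{equation}\label{eq:a}
 \sup_i\E[a_i]\le q/\lambda+O(1/z).
\end{equation}

\emph{Step 5: The AoI.} The slots $0,\ldots,n$ are covered by the first $k=\floor{n/\delta}+1$ cycles $[T_{i-1},T_i)$. If cycle $i$ contains $d\le\delta+r_i$ of these slots, then by \eqref{eq:cycleage} its contribution to $\sum_t(t-V_t)$ is
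\[
 \frac{d(d-1)}2+a_{i-1}d\le\frac{d(\delta-1)}2+\frac{\delta r_i+r_i^2}2+a_{i-1}(\delta+r_i).
\]
The values of $d$ add up to $n+1$, and $\sum_{i\le k}r_i=T_k-k\delta$. The variable $a_{i-1}$ is $\cF_{i-1}$-measurable. Take expectations, divide by $n$, and apply \eqref{eq:meangap}, \eqref{eq:r} and \eqref{eq:a}. This gives
\[
 \Delta(\pi)-2\le\frac{\delta-1}2+\frac{b-\delta}2
 +O\Big(\frac{\ln z}\omega+\frac{\omega^2}\delta\Big)
 +\Big(\frac q\lambda+O(1/z)\Big)\Big(1+O\Big(\frac\omega\delta\Big)\Big).
\]
With $\omega=z^{1/3}$, the right side is $(b-1)/2+q/\lambda+O(z^{-1/3}\ln z)$. This is the second claim.\hfill$\square$

\end{document}
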